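# An alternating direction algorithm for general signal models: the sharp Gaussian threshold for uniform recovery from a projection oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study compressed sensing for a signal in a closed set $K\subset\mathbb R^n$ that is accessible only through nearest-point queries. We propose *trailing alternating direction* (TAD), a multiplier method that uses one projection onto $K$ per iteration.

Firstly, TAD converges linearly and is stable to noise under a one-sided null space condition. The condition holds whenever some left preconditioner, which need not be known, embeds $K$ with squared distortion below two.

Secondly, suppose that $K$ is contained in $N$ affine subspaces of dimension at most $d$. With high probability, $(2e+\varepsilon)\ln N+O_\varepsilon(d+1)$ standard Gaussian measurements let TAD recover all signals in $K$, using $O_\varepsilon(1)$ projections per digit of accuracy. For very sparse vectors this is, to first order, the strong Donoho–Tanner threshold of $\ell_1$ minimization.

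Finally, the constant $2e$ is optimal. With $(2e-\varepsilon)\ln N$ measurements, every oracle algorithm needs $N^{\Omega_\varepsilon(1)}$ projections to recover all signals of some $N$-point model.

Both bounds extend, with the same explicit constant $C(\kappa)$, to Gaussian rows whose covariance has condition number at most $\kappa$. For $\kappa>1$, the lower bound uses ambient dimension $N^3$ and assumes that the covariance is not given to the decoder.

## I. Introduction

Compressed sensing (CS) reconstructs a structured signal $x\in\mathbb R^n$ from $b=Ax$, where $A\in\mathbb R^{m\times n}$ and $m\ll n$. For $s$-sparse signals and Gaussian $A$, the benchmark is $\ell_1$ minimization. Donoho and Tanner [2] showed that, when $m/n$ is small, it recovers one fixed signal from about $2s\ln(n/m)$ measurements, and all signals simultaneously from about
$$
2e\,s\ln(n/m). \tag{1}
$$
Precise results for other structures [8] depend on having a suitable convex regularizer.

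A second strategy works directly with the set $K$ of admissible signals. Projected gradient descent (PGD) is the iteration
$$
z(k+1)=P_K\big(z(k)+\mu A^T(b-Az(k))\big), \tag{2}
$$
which is iterative hard thresholding (IHT) [3] when $K$ consists of sparse vectors. It applies to any model that has a projection [5]–[7].

The guarantees for PGD require $A$ to be nearly isometric on $K$, so they can be lost by correlating or adding measurements. Even for standard Gaussian matrices, the measurement bounds for nonconvex models in [4], [6] exceed the convex thresholds by large factors.

Song and Xia [1] applied the alternating direction method of multipliers (ADMM) to $\ell_0$ regularization. After eliminating the multiplier they obtained IHT with a discounted sum of past residuals, which they called iterative alternating direction (IAD). In their experiments this memory brings hard thresholding close to $\ell_1$ minimization, or beyond it. Their restricted isometry condition, however, is no weaker than that of IHT.

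This raises two questions. Can a multiplier give a projection method the guarantees of convex optimization, for a general model? And what is the best that any method built on projections can do?

In this paper we answer both for uniform recovery from Gaussian measurements. Firstly, we let the proximal center carry the same memory as the multiplier, which gives the TAD algorithm. Then we prove linear convergence under a condition that compares the bias and the variance of random elements of $K$ (Theorem 1). Moreover, we show that this condition holds at $2e\ln N$ measurements, to first order, for every union of $N$ subspaces of dimension $o(\ln N)$ (Theorem 2). Finally, we show that no oracle algorithm with subexponentially many queries lowers the constant for all such models (Theorem 3). Thus the constant in (1), found by counting faces of polytopes, is the exact constant for black-box models. To our knowledge, neither half of this statement was known.

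Several ingredients have precedents.

- Accumulated residuals also drive the support exploration algorithm [9].
- A slowly moving proximal center appears in [10].
- The eliminated form of TAD has the shape of the Frank–Wolfe type step in [11].
- Our potential function is a loss plus a variance, as in $Q$-aggregation [12].
- The Gaussian estimate combines Gordon's comparison [13], used through exponential moments as in [14], with an inequality of Bobkov, Gentil and Ledoux [15].

*Notations:* $\|\cdot\|$ is the Euclidean norm or the operator norm. The set $K$ is nonempty and closed, and $P_K(\zeta)$ is any nearest point of $K$ to $\zeta$. For a random vector $X$, let $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. We call $K$ an *$(N,d)$-model* if it is contained in a union of $N$ affine subspaces of dimension at most $d$. We call $A$ *$\kappa$-Gaussian* if the rows of $\sqrt m A$ are independent $\mathcal N(0,\Sigma)$ vectors with $I\preceq\Sigma\preceq\kappa I$.

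The general CS model is
$$
b=Ax+w,\qquad x\in K, \tag{3}
$$
where the arbitrary vector $w$ collects measurement error and model defect.

## II. The trailing alternating direction iteration

### A. Variable splitting with a proximal center

As in [1], introduce a residual variable and consider
$$
\min\Big\{\tfrac\mu2\|r\|^2:\ Az+r=b,\ z\in K\Big\}.
$$
Given a center $u$, form the proximal Lagrangian
$$
\mathcal L(z,r,y;u)=\tfrac\mu2\|r\|^2-y^T(Az+r-b)+\tfrac12\|z-u\|^2 .
$$
Its minimizers are $r=y/\mu$ and $z=P_K(u+A^Ty)$. We then take a multiplier step of size $\nu\mu$ and move the center a fraction $\nu$ of the way to $z$.

> **Algorithm 1: Trailing alternating direction (TAD)**
>
> Input: $A$, $b$, $\mu>0$, $\nu\in(0,1]$, and $u(0)\in K$, for example $P_K(0)$.
>
> Initialization: $y(0)=\mu(b-Au(0))$.
>
> Iteration: for $k=0,1,2,\dots$,
> 1. $z(k)=P_K\big(u(k)+A^Ty(k)\big)$;
> 2. $y(k+1)=(1-\nu)y(k)+\nu\mu\,(b-Az(k))$;
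> 3. $u(k+1)=(1-\nu)u(k)+\nu z(k)$.
>
> Output: $u(k)$, or $P_K(u(k))$ if a point of $K$ is required.

Projecting the output at most doubles its error.

### B. Elimination of the multiplier

Induction gives $y(k)=\mu(b-Au(k))$. Let $p(z)=z+\mu A^T(b-Az)$. Since $p$ is affine,
$$
z(k)=P_K\big(p(u(k))\big)
=P_K\Big((1-\nu)^kp(u(0))+\nu\sum_{i=0}^{k-1}(1-\nu)^{k-1-i}p(z(i))\Big). \tag{4}
$$
For $\nu=1$ this is PGD. The factor $1-\nu$ plays the role of the discount $1/(1+\gamma)$ in IAD, but TAD remembers the iterates as well as the residuals. Our results concern TAD and make no claim about IAD itself.

In PGD, a single step size must be large enough to leave wrong points and small enough to be stable. In TAD, $\mu$ may be as large as the first task requires, because stability restricts only the product $\nu\mu$.

## III. Theoretical analysis

We state the results here and prove them in the supplementary.

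**Definition 1.** Let $0\le c<1$ and $\tau>0$. The matrix $A$ has the *$(c,\tau)$ variance null space property* (VNSP) at $x\in K$ if every finitely supported random vector $X$ in $K$ satisfies
$$
\|\mathbb EX-x\|^2\le c\operatorname{Var}X+\tau\|A(\mathbb EX-x)\|^2. \tag{5}
$$

In words, a mixture of model points whose mean explains the measurements must have squared bias smaller than its variance.

Let $\beta>0$ be any constant such that
$$
\|A(z-z')\|^2\le\beta\|z-z'\|^2\qquad(z,z'\in K). \tag{6}
$$
Any $\beta\ge\|A\|^2$ will do. It affects only the admissible $\nu$, and hence the speed.

**Theorem 1.** Consider the model (3), and suppose that $A$ has the $(c,\tau)$-VNSP at $x$. If
$$
\mu\ge\tau,\qquad 0<\nu\le\min\Big\{1,\frac{1-c}{4\mu\beta}\Big\},
$$
then for every $u(0)\in K$ and every $k\ge0$, TAD satisfies
$$
\|u(k)-x\|^2\le2\mu\Big(1-\frac{\nu(1-c)}2\Big)^k\|Au(0)-b\|^2+\frac{6\mu}{1-c}\|w\|^2 .
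$$

The VNSP follows from hypotheses used for each of the two strategies in the introduction.

**Proposition 1.** Either of the following implies the VNSP at every $x\in K$.

1. For some matrix $M$ and some $0<\alpha\le\alpha'<2\alpha$,
$$
\alpha\|z-z'\|^2\le\|MA(z-z')\|^2\le\alpha'\|z-z'\|^2\qquad(z,z'\in K).
$$
One may take $c=\alpha'/\alpha-1$ and $\tau=\|M\|^2/\alpha$.

2. For some norm $\|\cdot\|_\sharp$ with $\|z-z'\|_\sharp\le\|z-z'\|$ on $K$, and some $0\le\rho<1/2$ and $\tau'>0$,
$$
\|h\|^2\le\rho\|h\|_\sharp^2+\tau'\|Ah\|^2\qquad(h\in\mathbb R^n).
$$
One may take $c=\rho/(1-\rho)$ and $\tau=\tau'/(1-\rho)$.

With $M=I$, item 1 is a bi-Lipschitz condition of the type used for PGD [5]. TAD needs only a bound on $\tau$, and never uses $M$. Item 2 is a robust width inequality. Up to constants, such inequalities characterize uniformly stable and robust recovery by $\ell_1$ or nuclear norm minimization [16].

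We next turn to Gaussian matrices. For $\kappa\ge1$, define $J_\kappa$ by
$$
\int_0^{J_\kappa}\ln(1+t/\kappa)\,dt=1 .
$$
Then $J_\kappa>1$ and $(\kappa+J_\kappa)\ln(1+J_\kappa/\kappa)=1+J_\kappa$. Put
$$
C(\kappa)=2(\kappa+J_\kappa)=\frac{2(1+J_\kappa)}{\ln(1+J_\kappa/\kappa)},
\qquad
C_0(\kappa)=\frac2{\ln(1+1/\kappa)} . \tag{7}
$$
In particular, $C(1)=2e$, $C(\kappa)=2\kappa+O(\sqrt\kappa)$, and $2\kappa<C_0(\kappa)<2\kappa+1$.

**Theorem 2.** For every $\kappa\ge1$ and $\varepsilon>0$ there are $c\in(0,1)$ and $\tau,L,a>0$ with the following property. Let $K$ be a fixed $(N,d)$-model and let $A$ be $\kappa$-Gaussian.

1. If
$$
m\ge(1+\varepsilon)C(\kappa)\ln N+L(d+1),
$$
then with probability at least $1-3e^{-am}$, the matrix $A$ has the $(c,\tau)$-VNSP at every $x\in K$, and (6) holds with $\beta=16\kappa$.

2. For one fixed $x\in K$, the same conclusion holds at $x$ with $C_0(\kappa)$ in place of $C(\kappa)$.

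**Corollary 1.** On the event in item 1, TAD with suitable $\mu,\nu$ satisfies
$$
\|u(k)-x\|\le L'\big(\theta^k\|u(0)-x\|+\|w\|\big)
$$
simultaneously for all $x,u(0)\in K$, all $w$ and all $k$. The numbers $\mu,\nu,L'$ and $\theta<1$ depend only on $\kappa$ and $\varepsilon$.

This follows from Theorems 1 and 2 and the bound $\|Au(0)-b\|\le\sqrt\beta\,\|u(0)-x\|+\|w\|$. In particular, suppose that $K$ lies on the unit sphere and $w=0$. Then TAD reaches error $1/2$ after a number of projections that is independent of $N$, $d$ and $n$.

For the converse, an *oracle algorithm* receives $A$ and $b$ and may query $P_K$ adaptively. It may use randomness and unlimited computation, and it may know $N$ and $\kappa$. It has no other access to $K$ or $\Sigma$. The oracle breaks ties by a fixed ordering of $K$.

**Theorem 3.** For every $\kappa\ge1$ and $\varepsilon\in(0,1)$ there is $a>0$ such that the following statements hold for all large $m$. In each, $n=m^2$ if $\kappa=1$, and $n=N^3$ if $\kappa>1$.

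1. Let $N$ be the least integer with $m\le(1-\varepsilon)C(\kappa)\ln N$. For every oracle algorithm making at most $N^a$ queries, there are a set $K$ of at most $N$ unit vectors and a covariance $I\preceq\Sigma\preceq\kappa I$ with the following property. With probability at least $1-\varepsilon$ over $A$, there is $x\in K$ such that the output $\hat x$ on input $(A,Ax)$ satisfies
$$
\mathbb P\big(\|\hat x-x\|\le1/2\big)\le\varepsilon, \tag{8}
$$
where the probability is over the randomness of the algorithm.

2. Let $N$ be the least integer with $m\le(1-\varepsilon)2\kappa\ln N$. For every oracle algorithm making at most $N^a$ queries, there are such $K$ and $\Sigma$, and a fixed $x\in K$, for which (8) holds with the probability taken over both $A$ and the algorithm.

Hence the worst-case query complexity of uniform recovery for $N$ unit vectors jumps from $N^{\Omega(1)}$ to $O(1)$ at $m=C(\kappa)\ln N$. This threshold is computational, since one noiseless measurement almost surely identifies every point of a finite set.

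For $\kappa=1$ the lower bound is superpolynomial in $m$ and $n$. For $\kappa>1$ the dimension is large, so the theorem limits query bounds that are independent of $n$, such as that of Corollary 1.

## IV. Examples and comparisons

Table I lists the coefficient of $\ln N$ in the upper and lower bounds.

**Table I.** Measurements per $\ln N$.

| Goal | Sufficient for TAD | Necessary in the sense of Theorem 3 |
|---|---|---|
| All signals, $\kappa=1$ | $2e$ | $2e$ |
| All signals, general $\kappa$ | $C(\kappa)$ | $C(\kappa)$ |
| One signal, $\kappa=1$ | $2/\ln2\approx2.89$ | $2$ |
| One signal, general $\kappa$ | $C_0(\kappa)<2\kappa+1$ | $2\kappa$ |

*Sparse vectors.* Here $N=\binom ns$, $d=s$, and $P_K$ is hard thresholding. If $s/n$ is small enough in terms of $\varepsilon$, then $(2e+\varepsilon)s\ln(n/s)$ standard Gaussian measurements suffice for all $s$-sparse signals. This agrees with (1) to first order.

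*Piecewise constant signals.* For signals with at most $s$ jumps, $N=\binom{n-1}s$ and $d=s+1$, and $P_K$ is computed by dynamic programming. The same measurement bound holds. In contrast, total variation minimization needs at least order $\sqrt{ns}$ measurements [19].

*Added measurements.* Inequality (5) is preserved when arbitrary rows are appended to $A$. Thus TAD tolerates an adversary who adds measurements, for every model, provided that $\nu$ is reduced according to the new $\beta$. For sparse vectors, faster methods for this setting are given in [17].

*Correlated rows.* Let $K=\{0,e_1,e_2,-e_2\}\subset\mathbb R^2$, $x=0$ and $A^TA=\operatorname{diag}(1,\kappa)$ with $\kappa>3$. PGD is stuck at $e_1$ if $\mu<1/2$, and it cycles between $\pm e_2$ if $\mu>3/(2\kappa)$. So no step size gives global convergence. This persists when $A^TA$ is close to $\operatorname{diag}(1,\kappa)$, and hence with high probability for large Gaussian samples with that covariance. Corollary 1 holds for every $\kappa$.

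*Log-concave rows.* Let the entries of $\sqrt mA$ be independent Laplace variables, and let $K=\{0,e_1,\dots,e_n\}$. Some entry has size of order $\ln n$, so bounded distortion of $A$ on $K$ requires $m$ of order $\ln^2n$. It is known that $\ell_1$ minimization avoids this loss [20]. The same small-ball method shows that TAD avoids it for general models.

**Proposition 2.** There are absolute constants $L,\tau,a>0$ such that the following holds. Let $K$ be a fixed $(N,d)$-model, and let the rows of $\sqrt mA$ be i.i.d. isotropic log-concave vectors. If $m\ge L(d+1+\ln N)$, then with probability at least $1-e^{-am}$, the matrix $A$ has the $(1/2,\tau)$-VNSP at every $x\in K$.

## V. Conclusions

A multiplier and a trailing center turn a projection onto a closed set into a recovery algorithm governed by a null space condition. For uniform recovery from Gaussian measurements, this algorithm attains the optimal leading constant among oracle algorithms, in the worst case over models. For one fixed signal our bounds do not match: when $\kappa=1$, the constant lies between $2$ and $2/\ln2$. Its exact value remains open, as does the threshold when $\kappa>1$ and the covariance is known.

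## Supplementary: proofs of the results in the main body

### A. Proof of Theorem 1

Define random vectors in $K$ as follows. Let $X_0=u(0)$. Let $X_{k+1}$ equal $z(k)$ with probability $\nu$, and be distributed as $X_k$ otherwise. Then $\mathbb EX_k=u(k)$, and $V_k=\operatorname{Var}X_k$ satisfies
$$
V_0=0,\qquad V_{k+1}=(1-\nu)V_k+\nu(1-\nu)\|z(k)-u(k)\|^2. \tag{9}
$$
Put $\eta=(1-c)/4$ and
$$
\Phi_k=\mu\|Au(k)-b\|^2+(1-\eta)V_k .
$$

Fix $k$, and write $u=u(k)$ and $z=z(k)$. The function
$$
\begin{aligned}
\ell(v)&=\mu\|Au-b\|^2+2\mu\langle Au-b,A(v-u)\rangle+\|v-u\|^2\\
&=\mu\|Av-b\|^2-\mu\|A(v-u)\|^2+\|v-u\|^2
\end{aligned}
$$
differs from $\|v-p(u)\|^2$ by a constant. By (4), $z$ minimizes $\ell$ on $K$. Applying (5) to $X_k$ and using $\mu\ge\tau$, we obtain
$$
\ell(z)\le\ell(x)\le\mu\|w\|^2+cV_k. \tag{10}
$$
Jensen's inequality and (6) give
$$
\nu\mu\|A(z-u)\|^2\le\nu\mu\beta\,\mathbb E\|z-X_k\|^2\le\eta\big(\|z-u\|^2+V_k\big). \tag{11}
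$$

Expanding the square in $\Phi_{k+1}$ and using (9)–(11),
$$
\begin{aligned}
\Phi_{k+1}
&=(1-\nu)\Phi_k+\nu\Big[\ell(z)+\nu\mu\|A(z-u)\|^2-\big(1-(1-\eta)(1-\nu)\big)\|z-u\|^2\Big]\\
&\le(1-\nu)\Phi_k+\nu\big[\mu\|w\|^2+(c+\eta)V_k\big].
\end{aligned}
$$
Since $c+\eta=1-3\eta\le(1-2\eta)(1-\eta)$, it follows that
$$
\Phi_{k+1}\le(1-2\eta\nu)\Phi_k+\nu\mu\|w\|^2 .
$$
Therefore
$$
\Phi_k\le(1-2\eta\nu)^k\mu\|Au(0)-b\|^2+\frac{2\mu}{1-c}\|w\|^2 .
$$
Finally, (5) gives
$$
\|u(k)-x\|^2\le cV_k+2\mu\|Au(k)-b\|^2+2\mu\|w\|^2\le2\Phi_k+2\mu\|w\|^2,
$$
and the theorem follows. ∎

### B. Proof of Proposition 1

Let $h=\mathbb EX-x$ and $V=\operatorname{Var}X$, so that $\mathbb E\|X-x\|^2=\|h\|^2+V$.

For item 1, let $X'$ be an independent copy of $X$. Then
$$
\begin{aligned}
\alpha(\|h\|^2+V)&\le\mathbb E\|MA(X-x)\|^2\\
&=\|MAh\|^2+\tfrac12\mathbb E\|MA(X-X')\|^2
\le\|M\|^2\|Ah\|^2+\alpha'V .
\end{aligned}
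$$

For item 2, convexity gives $\|h\|_\sharp^2\le\mathbb E\|X-x\|_\sharp^2\le\|h\|^2+V$. Substitute this in the hypothesis. In both cases (5) follows by rearranging. ∎

### C. Some useful lemmas

Let $T\subset\mathbb R^n$ be a union of $N$ linear subspaces of dimension at most $D$. For $r>0$, define
$$
H_r(T)=\{\mathbb EY:\ Y\text{ finitely supported in }T,\ \|\mathbb EY\|=1,\ \operatorname{Var}Y\le r\}.
$$
We may assume that this set is nonempty. Fix $r'>r$ and a real number $J\ge1$, and put
$$
\Lambda=N\Big(\frac{1+r'}{r'-r}\Big)^{D/2}.
$$
Below, $g\in\mathbb R^n$ and $g'\in\mathbb R^m$ are independent standard Gaussian vectors, and
$$
S(g)=\sup_{h\in H_r(T)}\langle g,h\rangle .
$$

The first lemma is the key estimate. It acts like Maurey's sampling argument with a fractional number $J$ of samples. The constant $2e$ requires $J=e-1$.

**Lemma 1.** For every $t\ge0$,
$$
\mathbb Ee^{tS(g)}\le\Lambda^J\exp\Big(\frac{t^2}2\Big(1+\frac{r'}J\Big)\Big).
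$$

*Proof.* Put $\vartheta=1/J$ and $\vartheta'=\vartheta(1+r')/(1+r)$. Let $P_1,\dots,P_N$ be the orthogonal projections onto the subspaces. Define
$$
U(\zeta)=\sup_{v\in T}\Big\{\langle\zeta,v\rangle-\frac{\vartheta'}2\|v\|^2\Big\}=\max_j\frac{\|P_j\zeta\|^2}{2\vartheta'},
$$
$$
W(\zeta)=\sup_Y\Big\{\langle\zeta,\mathbb EY\rangle-\frac{1-\vartheta}2\|\mathbb EY\|^2-\frac{\vartheta'}2\mathbb E\|Y\|^2\Big\},
$$
where $Y$ ranges over all finitely supported random vectors in $T$. The chi-square moment generating function gives
$$
\mathbb Ee^{\vartheta U(g)}\le N(1-\vartheta/\vartheta')^{-D/2}=\Lambda .
$$
We claim that
$$
\mathbb Ee^{W(g)}\le\big(\mathbb Ee^{\vartheta U(g)}\big)^{1/\vartheta}\le\Lambda^J. \tag{12}
$$

If $\vartheta=1$, this holds because $W\le U$. Let $\vartheta<1$. For any $\zeta,\zeta_1$, write
$$
\langle\zeta_1,\mathbb EY\rangle=\mathbb E\langle\zeta,Y\rangle+\langle\zeta_1-\zeta,\mathbb EY\rangle .
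$$
Maximizing the two parts separately gives
$$
W(\zeta_1)\le U(\zeta)+\frac{\|\zeta_1-\zeta\|^2}{2(1-\vartheta)} .
$$
Now (12) is an instance of the hypercontractivity in [15], and we include the short argument. Take $\zeta=\vartheta\zeta_1+(1-\vartheta)\zeta_2$. The last inequality and the identity
$$
\|\zeta\|^2=\vartheta\|\zeta_1\|^2+(1-\vartheta)\|\zeta_2\|^2-\vartheta(1-\vartheta)\|\zeta_1-\zeta_2\|^2
$$
give
$$
\vartheta U(\zeta)-\tfrac12\|\zeta\|^2\ge\vartheta\big(W(\zeta_1)-\tfrac12\|\zeta_1\|^2\big)-(1-\vartheta)\tfrac12\|\zeta_2\|^2 .
$$
After exponentiation, this is the hypothesis of the Prékopa–Leindler inequality. Its conclusion is $\mathbb Ee^{\vartheta U(g)}\ge(\mathbb Ee^{W(g)})^\vartheta$, which proves (12).

If $Y$ represents a point of $H_r(T)$, then $tY$ takes values in $T$ and $\mathbb E\|Y\|^2\le1+r$. Hence
$$
W(g)\ge tS(g)-\frac{t^2}2\big(1-\vartheta+\vartheta'(1+r)\big)=tS(g)-\frac{t^2}2\Big(1+\frac{r'}J\Big).
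$$
Combining this with (12) proves the lemma. ∎

**Lemma 2.** If $0<\rho<1$ and $t=\sqrt m(1/\rho-\rho)$, then
$$
\mathbb Ee^{-t\|g'\|}\le\sqrt2\,\rho^me^{-m(1-\rho^2)/2}.
$$

*Proof.* The density of $\|g'\|$ is $v^{m-1}e^{-v^2/2}/(2^{m/2-1}\Gamma(m/2))$ for $v>0$. Using $-v^2/2\le m\rho^2/2-\rho\sqrt m\,v$ and integrating, we get
$$
\mathbb Ee^{-t\|g'\|}\le e^{m\rho^2/2}\Big(\frac\rho{\sqrt m}\Big)^m\frac{\Gamma(m)}{2^{m/2-1}\Gamma(m/2)} .
$$
The remainder in Stirling's formula for $\ln\Gamma$ is decreasing, so
$$
\Gamma(m)/\Gamma(m/2)\le m^{m/2}2^{(m-1)/2}e^{-m/2}.
$$
Substitution gives the result. ∎

**Lemma 3.** Let $G$ be an $m\times n$ standard Gaussian matrix, and let $\rho=(1+J/r')^{-1/2}$. For every $\sigma>0$,
$$
\mathbb P\Big(\inf_{h\in H_r(T)}\|Gh\|\le\sigma\sqrt m\Big)\le\sqrt2\,\Lambda^J\rho^me^{\sigma m/\rho}.
$$

*Proof.* Denote the infimum by $\Delta$, and let $g_0$ be an independent standard normal variable. Gordon's comparison [13] holds for any subset of the unit sphere, and states that
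$$
\mathbb P(\Delta+g_0\ge v)\ge\mathbb P\big(\|g'\|-S(g)\ge v\big)\qquad(v\in\mathbb R).
$$
Consequently, for $t\ge0$,
$$
e^{t^2/2}\,\mathbb Ee^{-t\Delta}\le\mathbb Ee^{-t\|g'\|}\ \mathbb Ee^{tS(g)} .
$$
Take $t=\sqrt m(1/\rho-\rho)$. Since $(1-\rho^2)/\rho^2=J/r'$, we have $t^2r'/J=m(1-\rho^2)$. Lemmas 1 and 2 therefore give
$$
\mathbb Ee^{-t\Delta}\le\sqrt2\,\Lambda^J\rho^m .
$$
Markov's inequality and $t\le\sqrt m/\rho$ complete the proof. ∎

### D. Proof of Theorem 2

Write $A=G\Sigma^{1/2}/\sqrt m$. Let $L_1,\dots,L_N$ be affine subspaces of dimension at most $d$ that cover $K$, and set
$$
T_i=\bigcup_{j=1}^N\Sigma^{1/2}\operatorname{span}(L_j-L_i).
$$
Each $T_i$ is a union of $N$ linear subspaces of dimension at most $D=2d+1$.

Let $r>\kappa$ and $c=\kappa/r$, and suppose that
$$
\|Gh\|\ge\sigma\sqrt m\qquad\text{for all }h\in H_r(T_i). \tag{13}
$$
We show that $A$ then has the $(c,\sigma^{-2})$-VNSP at every $x\in K\cap L_i$. Let $X$ be finitely supported in $K$, and let $h=\mathbb EX-x$. If $\|h\|^2\le c\operatorname{Var}X$, then (5) holds. Otherwise, put
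$$
Y=\Sigma^{1/2}(X-x)/\|\Sigma^{1/2}h\| .
$$
This vector takes values in $T_i$ and has a mean of norm one. Also $\operatorname{Var}Y\le\kappa\operatorname{Var}X/\|h\|^2\le r$. By (13), $\|Ah\|\ge\sigma\|\Sigma^{1/2}h\|\ge\sigma\|h\|$, and (5) holds again.

For item 1, take $J=J_\kappa$ and put
$$
\omega_0=\frac{1+J}{(1+\varepsilon)C(\kappa)}=\frac{\ln(1+J/\kappa)}{2(1+\varepsilon)} .
$$
Choose $r'>r>\kappa$ close to $\kappa$, and then $\sigma>0$ small, so that
$$
\omega:=\tfrac12\ln(1+J/r')-\sigma/\rho>\omega_0 .
$$
By Lemma 3, the probability that (13) fails for some $i$ is at most
$$
\sqrt2\exp\Big((1+J)\ln N+\frac{JD}2\ln\frac{1+r'}{r'-r}-\omega m\Big). \tag{14}
$$
The assumption on $m$ gives $\omega_0m\ge(1+J)\ln N+\omega_0L(d+1)$. For large enough $L$, (14) is therefore at most $\sqrt2e^{-(\omega-\omega_0)m}$.

For item 2, only one index $i$ is needed, so $(1+J)\ln N$ in (14) becomes $J\ln N$. Take $J=1$ and $\omega_0=1/((1+\varepsilon)C_0(\kappa))$, and argue in the same way.

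In both cases we may take $L\ge2$, so that $m\ge D$ and $m\ge2\ln N$. On a fixed subspace of dimension at most $D$, the norm of $G$ exceeds $\sqrt m+\sqrt D+2\sqrt m$ with probability at most $e^{-2m}$. A union bound over the $N^2$ subspaces gives (6) with $\beta=16\kappa$, except with probability $e^{-m}$. Taking $a=\min\{1,\omega-\omega_0\}$ completes the proof. ∎

### E. Proof of Theorem 3

All limits are as $m\to\infty$ with $\kappa$ and $\varepsilon$ fixed, and "with high probability" means with probability tending to one. Put
$$
\delta=\frac\varepsilon{16},\qquad a=\frac{\delta^2}4,\qquad Q=\lfloor N^a\rfloor,\qquad N'=\lfloor N/3\rfloor,\qquad R=\sqrt{\frac{2\ln N}n}.
$$
Then $\ln N=\Theta(m)$, $n\ge m^2$, $R\to0$ and $n^{-1/2}=o(R)$.

We use three standard estimates. If $v$ is uniform on the unit sphere of a $p$-dimensional space and $\|\zeta\|\le1$, then
$$
\mathbb P(\langle\zeta,v\rangle\ge t)\le e^{-pt^2/2}\qquad(t\ge0). \tag{15}
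$$
Now let $p=n$ and $\|\zeta\|=1$. Let $\Pi$ be an orthogonal projection of rank $m$, and fix $\lambda\in(0,1)$. For large $m$,
$$
\mathbb P\big(\langle\zeta,v\rangle\ge(1-\delta)R\big)\ge N^{\delta-1}, \tag{16}
$$
$$
\mathbb P\big(n\|\Pi v\|^2\le\lambda m\big)=\exp\Big(-\frac m2(\lambda-1-\ln\lambda)+o(m)\Big). \tag{17}
$$
To obtain these, write $v=g/\|g\|$ and use the Gaussian tail and Cramér's theorem. The probability that $\|g\|^2/n$ deviates from one by any fixed amount is $e^{-\Omega(n)}$, which is negligible here.

**Step 1: a random instance.** Let $K$ consist of the following independent families:

- $N'$ *decoys*, independent and uniform on the unit sphere;
- $N'$ *candidates*, independent and uniform on the unit sphere;
- only if $\kappa>1$, the columns $f_1,\dots,f_{N'}$ of a uniformly random $n\times N'$ matrix $F$ with orthonormal columns.

Order $K$ with the decoys first. Let $\Sigma=I$ if $\kappa=1$, and $\Sigma=I+(\kappa-1)FF^T$ otherwise. Draw $A$ with this covariance, and let $\Pi$ project onto its row space.

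For item 1, let $x$ be the candidate that minimizes $\|\Pi x\|$. For $\lambda=2\kappa/C(\kappa)$, equation (7) gives $\lambda-1-\ln\lambda=2/C(\kappa)$. By (17), each candidate has $n\|\Pi v\|^2\le\lambda m$ with probability at least $N^{-(1-\varepsilon)-o(1)}$, independently given $A$. So with high probability
$$
\|\Pi x\|^2\le\lambda m/n\le(1-\varepsilon)\kappa R^2 .
$$

For item 2, let $x$ be the first candidate. Then $n\|\Pi x\|^2/m\to1$ in probability, and $m/n\le(1-\varepsilon)\kappa R^2$. In both cases, with high probability,
$$
\|\Pi x\|\le(1-4\delta)\sqrt\kappa\,R. \tag{18}
$$

Write
$$
x=\Pi x+\sqrt{1-\|\Pi x\|^2}\ \xi .
$$
Given $A$, $\Pi x$ and all other points, $\xi$ is uniform on the unit sphere of $\ker A$. The input $b=A\Pi x$ does not involve $\xi$.

**Step 2: a run without the signal.** Fix the random choices of the algorithm, and run it on $(A,b)$ with the oracle of $K^-=K\setminus\{x\}$. This run does not involve $\xi$.

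All points have norm one, so a projection maximizes the inner product with the query. A zero query has the same answer for $K$ and $K^-$, and we may normalize all other queries. Let
$$
\Psi(\zeta)=\max_{z\in K^-}\langle\zeta,z\rangle .
$$
We claim that, with high probability, every unit query of this run satisfies
$$
\Psi(\zeta)\ge(1-\delta)R, \tag{19}
$$
$$
\Psi(\zeta)\ge(1-2\delta)\sqrt\kappa\,R\,\|\Pi\zeta\|-2/\sqrt n . \tag{20}
$$

Let $\mathcal I$ be a sequence of fewer than $Q$ labels of points of $K^-$. Let $\zeta_{\mathcal I}$ be the next normalized query that the algorithm would make after receiving these points as answers, or a fixed unit vector if there is none. It is a function of $A$, $b$ and the listed points. There are at most $N^Q$ sequences, and we prove (19) and (20) for all of them.

At least $N'-Q$ decoys are not listed in $\mathcal I$, and these are independent of $\zeta_{\mathcal I}$. By (16), inequality (19) fails for $\zeta_{\mathcal I}$ with probability at most $\exp(-N^\delta/4)$. Since $Q\ln N=o(N^\delta)$, a union bound proves (19). If $\kappa=1$, then (20) follows from (19).

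**Step 3: proof of (20) for $\kappa>1$.** Let $B=\sqrt mA=G\Sigma^{1/2}$ and $Z=BF$. The entries of $Z$ are independent $\mathcal N(0,\kappa)$ variables, and
$$
BB^T=GG^T+(1-1/\kappa)ZZ^T .
$$
With high probability the following three properties hold:

(i) the eigenvalues of $BB^T/n$ lie in $[1/2,1+\delta]$;

(ii) $\|Z\|^2\le4\kappa N$;

(iii) for every unit $y\in\mathbb R^m$, at least $N^\delta/8$ columns of $Z$ satisfy $\langle y,Z_i\rangle\ge(1-\delta)\sqrt{2\kappa\ln N}-1$.

Properties (i) and (ii) follow from the usual Gaussian singular value bounds, since $n=N^3$.

For (iii), first fix $y$ and omit the term $-1$. The number of such columns is binomial with mean at least $N^\delta/4$. It is therefore below $N^\delta/8$ with probability at most $\exp(-N^\delta/32)$. Take a union bound over a $1/N$-net of the sphere, which has size $\exp(O(m^2))$. By (ii), passing to the net changes each inner product by at most one.

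These properties depend only on $A$ and $Z$. Assume them, fix $\mathcal I$, and write $\zeta=\zeta_{\mathcal I}$. We may suppose that $\Pi\zeta\ne0$, since otherwise (19) suffices. Write $\Pi\zeta=B^Ty$. Then
$$
\|y\|\ge\frac{\|\Pi\zeta\|}{\sqrt{(1+\delta)n}},\qquad\langle\Pi\zeta,f_i\rangle=\langle y,Z_i\rangle .
$$
Let $\mathcal T$ be the set of indices that satisfy the inequality in (iii) for $y/\|y\|$ and are not listed in $\mathcal I$. Then $|\mathcal T|\ge N^\delta/10$. The average $\bar f$ of the vectors $f_i$, $i\in\mathcal T$, satisfies
$$
\Psi(\zeta)\ge\langle\zeta,\bar f\rangle,\qquad
\|\bar f\|=|\mathcal T|^{-1/2},\qquad
\langle\zeta,\Pi\bar f\rangle\ge(1-2\delta)\sqrt\kappa\,R\,\|\Pi\zeta\|. \tag{21}
$$

It remains to bound the kernel component of $\bar f$. Let $F_{\mathcal I}$ consist of the distinct listed columns of $F$. Let $\Pi'$ project onto the sum of their span and the row space of $A$. By (i) and (ii),
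$$
\chi:=\|\Pi F\|^2\le8\kappa N/n .
$$
The map $\Pi'-\Pi$ projects onto the range of $E=(I-\Pi)F_{\mathcal I}$, and $E^TE\succeq(1-\chi)I$. Since $F_{\mathcal I}^T\bar f=0$, we have $\|E^T\bar f\|=\|F_{\mathcal I}^T\Pi\bar f\|\le\chi$. Hence, for large $m$,
$$
\|(\Pi'-\Pi)\bar f\|\le\chi/\sqrt{1-\chi}\le1/\sqrt n. \tag{22}
$$

Given $A$, the density of $F$ with respect to the uniform distribution is proportional to
$$
\exp\big(\tfrac12(1-1/\kappa)\operatorname{tr}(Z^TZ)\big),
$$
which depends on $F$ only through $Z$. Condition on $A$, $Z$, $F_{\mathcal I}$, the decoys and the candidates. Then $\zeta$ and $\mathcal T$ are fixed, and the law of $F$ is invariant under all orthogonal maps that fix the range of $\Pi'$ pointwise.

Thus $(I-\Pi')\bar f$ has a uniform direction in a space of dimension at least $n/2$, and its norm is at most $|\mathcal T|^{-1/2}$. By (15),
$$
\mathbb P\big(\langle\zeta,(I-\Pi')\bar f\rangle<-1/\sqrt n\big)\le\exp(-N^\delta/40). \tag{23}
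$$
Combining (21)–(23) and taking a union bound over $\mathcal I$ proves (20).

**Step 4: the signal stays hidden.** By (15), all queries of the run with $K^-$ satisfy $|\langle\zeta,\xi\rangle|\le\delta R$, except with probability at most $2QN^{-\delta^2/2}=o(1)$. On this event, (18), (20) and the inequality $1-4\delta\le(1-2\delta)^2$ give
$$
\begin{aligned}
\langle\zeta,x\rangle
&\le(1-4\delta)\sqrt\kappa\,R\,\|\Pi\zeta\|+\delta R\\
&\le(1-2\delta)\Psi(\zeta)+\frac2{\sqrt n}+\delta R<\Psi(\zeta).
\end{aligned}
$$
The last step uses (19) and $n^{-1/2}=o(R)$.

So restoring $x$ changes no answer. By induction, the runs with $K$ and with $K^-$ coincide with high probability.

The output $\hat x$ of the run with $K^-$ does not involve $\xi$. If $\|\hat x-x\|\le1/2$, then $\hat x\neq0$ and $\langle\hat x/\|\hat x\|,x\rangle\ge\sqrt3/2$. By (15) and (18), this has probability $o(1)$.

The success probability, averaged over $(K,\Sigma)$, $A$ and the algorithm, is therefore $o(1)$. Fix a realization of the labelled set $K$ and of $\Sigma$ for which it is at most $\varepsilon^2$. This proves item 2 directly, and item 1 follows from Markov's inequality over $A$. ∎

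### F. Proof of Proposition 2

Let $T=\bigcup_{i,j}\operatorname{span}(L_j-L_i)$ and $H=H_2(T)$. As in Section D, it suffices to bound $\inf_{h\in H}\|Ah\|$ below by an absolute constant.

Let $\varphi_i$ be the rows of $\sqrt mA$, and let $\zeta=m^{-1/2}\sum_i\epsilon_i\varphi_i$, where the $\epsilon_i$ are independent random signs. Mendelson's small-ball inequality [18, Proposition 5.1] states that, with probability at least $1-e^{-t^2/2}$,
$$
\sqrt m\inf_{h\in H}\|Ah\|\ge\frac{\sqrt m}4\inf_{h\in H}\mathbb P\big(|\langle\varphi_1,h\rangle|\ge\tfrac12\big)-2\,\mathbb E\sup_{h\in H}\langle\zeta,h\rangle-\frac t4 .
$$

Unit marginals of an isotropic log-concave vector are subexponential with an absolute constant. By the Paley–Zygmund inequality, the probability on the right is at least an absolute constant $p_0>0$.

Take $1/2$-nets of the unit spheres of the $N^2$ subspaces. Their union $\mathcal V$ has at most $N^25^{2d+1}$ points. Every $Y$ representing a point of $H$ has $\mathbb E\|Y\|\le\sqrt3$, so
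$$
\sup_{h\in H}\langle\zeta,h\rangle\le2\sqrt3\max_{v\in\mathcal V}\langle\zeta,v\rangle .
$$
Since $m\ge d+1+\ln N$, Bernstein's inequality bounds the expectation of the right side by $O(\sqrt{d+1+\ln N})$. Taking $t=p_0\sqrt m/4$ and $L$ large gives $\inf_{h\in H}\|Ah\|\ge p_0/8$. ∎
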